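# One Fork Suffices: Learning Probabilistic Automata through Apartness of Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present $L^Y$, a polynomial-time learning algorithm for probabilistic Mealy machines with hidden state, a class that includes hidden Markov models and POMDPs. $L^Y$ observes the machine only through runs that fork at most once: the machine is duplicated, and each copy is continued a single time. No observability or separation of states is assumed. A machine with $n$ states, or more generally of rank $n$, is learned with at most $16n$ equivalence queries, whose counterexamples are bare input strategies. For a strategy fixed in advance, no equivalence queries are needed. Consequently, every low-rank distribution on words can be learned from independent pairs of samples that share a random prefix, whereas the algorithm of Liu and Moitra uses repeated conditional queries at prefixes of its choice. Without the fork, these tasks are at least as hard as learning parity with noise.

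## 1 Introduction

Angluin's $L^*$ algorithm [2] learns a deterministic automaton in polynomial time from membership and equivalence queries. With $L^\#$, Vaandrager, Garhewal, Rot and Wißmann [16] reduced this task to two ingredients: a tree of observations, and evidence in that tree that two states are *apart*. Determinism lets the tree branch for free, because replaying an input word returns the learner to the same state.

For a probabilistic machine, replay no longer works, and the observations are independent paths from the root. Learning from such paths is at least as hard as learning parity with noise [9, 13]. The known polynomial-time algorithms therefore either restrict the machine or let the learner return many times to a situation of its choice. This leaves a basic question: *how much branching must the observations have for every finite-state probabilistic system to be efficiently learnable?*

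We show that one binary branching per run is enough. Our algorithm is called $L^Y$, after the shape of its observations. It has the following properties.

- It learns *every* probabilistic Mealy machine with $n$ states, up to error $\varepsilon$ on runs of length $m$ under all adaptive input strategies. It takes polynomial time and at most $16n$ equivalence queries (Theorem 3.10). The number of states may be replaced by the rank, so the machine may be infinite.
- A counterexample is only a strategy for choosing inputs. The teacher supplies no trace, probability or statistic that exhibits the error.
- For a given strategy, such as a test generator or the environment of the system, $L^Y$ *needs no equivalence queries*. It certifies its own hypothesis, and the certificate is sound for machines of any rank (Theorem 4.1).
- For systems without inputs, the data can be collected *passively*. Hidden Markov models and low-rank distributions are learnable in polynomial time from independent forked samples (Corollary 4.2).

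The hypotheses are predictors described by one matrix and one vector. They can be evaluated and sampled efficiently but, as in [12], they are not finite-state machines.

With one fork, no visit to a state yields more than two continuations, so the learner cannot estimate the behaviour of an individual state. We therefore exchange the roles of states and tests: the basis of $L^Y$ consists of tests, and forks measure how far tests are apart. The difficulty is to find new tests, since a counterexample offers none. Our hypothesis solves a least-squares problem along each trace. If the residuals are usually small, the hypothesis is accurate on the states that the learner has explored. If they are not, then *a coordinate of the residual is itself a test that is apart from the basis* (Lemma 3.9).

*Related work.* Tappler et al. [15] adapt $L^*$ to Markov decision processes whose state is determined by the observed trace. Their sampling-based algorithm converges in the limit. Spectral methods learn hidden Markov models from ordinary samples under nondegeneracy conditions [7, 13], and weighted automata can be learned from exact values and counterexamples [4]. Copying a process during a test goes back at least to Larsen and Skou [10]. Guo et al. [6] give the learner several observations from each hidden state of a POMDP, and obtain sample bounds when the emission distributions are separated.

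The closest results concern conditional queries, where the learner chooses a prefix and receives a random continuation. Kakade et al. [8] learn hidden Markov models in this setting under a condition called fidelity. Liu and Moitra [12] remove the condition and learn all low-rank distributions. Their first step is to estimate conditional probabilities by querying the same prefix many times, which one fork does not permit. A forked sample can be produced with two conditional queries, so Corollary 4.2 gives their learning guarantee from weaker, non-adaptive data.

Several of our ingredients are borrowed. Tests serve as coordinates in diversity-based inference [14] and in predictive state representations [11]. Estimating a squared conditional expectation from two independent continuations is the double sampling of Baird [3]. We follow Golowich, Liu and Shetty [5], who work with logit queries, in solving for all coefficient vectors along a trace at once. Like them, we bound the number of refinements by a determinant, a standard device for linear bandits [1]. To our knowledge, the extraction of tests from residuals is new.

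Section 2 introduces machines, tests and apartness. Section 3 presents $L^Y$, and Section 4 removes the equivalence queries. All proofs are in Appendix A.

## 2 Probabilistic Mealy Machines and Apartness

Fix finite sets $I$ of inputs and $O$ of outputs, a horizon $m\ge1$ and an accuracy $\varepsilon\in(0,1)$. Put $k=|I|$ and $A=I\times O$, and write elements of $A$ as $i/o$. A *trace* is a word $x=a_1\cdots a_t$ over $A$. We write $x_{\le j}$ for its first $j$ letters, $x_{>j}$ for the rest, and $x^-$ for $x_{\le t-1}$. For symmetric matrices, $G\preceq G'$ means that $G'-G$ is positive semidefinite.

**Definition 2.1.** A *probabilistic Mealy machine* is a triple $\mathcal M=(Q,\mu,\delta)$. Here $Q$ is a countable set of states, $\mu$ is an initial distribution on $Q$, and $\delta(q,i)$ is a distribution on $O\times Q$. For a bounded function $u\colon Q\to\mathbb R$, put

$$
(T_{i/o}u)(q)=\sum_{q'}\delta(q,i)(o,q')\,u(q'),\qquad \mu(u)=\sum_q\mu(q)u(q).
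$$

For $x=a_1\cdots a_t$, put $T_x=T_{a_1}\cdots T_{a_t}$, $[\![x]\!]=T_x1$ and $\mathcal M(x)=\mu([\![x]\!])$. The *rank* of $\mathcal M$ is the dimension of the span of the functions $[\![x]\!]$.

Thus $[\![x]\!](q)$ is the probability that state $q$ answers the inputs of $x$ with the outputs of $x$. The rank is at most $|Q|$.

**Definition 2.2.** A *strategy* $\sigma$ is a randomized program that chooses inputs one at a time and sees the outputs. We write $\sigma(x)$ for the probability that it chooses the inputs of $x$ when given the outputs of $x$. We write $\sigma(x,i)$ for the value $\sigma(x\,i/o)$, which does not depend on $o$.

A *predictor* $\mathcal H$ assigns a distribution $\mathcal H(\cdot\mid x,i)$ on $O$ to each trace $x$ with $|x|<m$ and each input $i$. The product of these probabilities along a trace $x$ is $\mathcal H(x)$. The *error* of $\mathcal H$ under $\sigma$ is the total variation distance

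$$
d_\sigma(\mathcal M,\mathcal H)=\frac12\sum_{|x|=m}\sigma(x)\,|\mathcal M(x)-\mathcal H(x)|.
$$

Strategies are used as black boxes. We only run them forward from their start, and we count each of their moves as one unit of time.

**Definition 2.3.** A *test* $f$ is a randomized program that interacts with the machine for a bounded number of steps and returns a value in $[-1,1]$. Its expected value from state $q$ is $[\![f]\!](q)$. The test $\mathbf 1$ returns $1$ at once. For $a=i/o$, the test $af$ sends $i$, continues with $f$ if the answer is $o$, and returns $0$ otherwise.

We have $[\![af]\!]=T_a[\![f]\!]$. Summing over the traces on which $f$ can stop shows that $[\![f]\!]$ is a linear combination of functions $[\![x]\!]$.

For a finite measure $\pi$ on $Q$, let $\langle u,v\rangle_\pi=\sum_q\pi(q)u(q)v(q)$, with norm $\|\cdot\|_\pi$. We regard $\|[\![f]\!]-[\![g]\!]\|_\pi$ as the degree to which $f$ and $g$ are *apart*. Forks make this quantity observable. Draw a state from a distribution $\pi$, and run $f$ and $g$ independently on two copies of it. Then

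$$
\mathbb E[\text{product of the two returned values}]=\langle[\![f]\!],[\![g]\!]\rangle_\pi. \tag{1}
$$

As an example, let $\mathcal M_s$ have one input and a secret $s\in\{0,1\}^N$. It emits $N$ fair bits $u$, then the parity $s\cdot u$ flipped with probability $1/4$, and then zeros. It needs $O(N)$ states. Suppose $s\ne0$, and let $f$ return $(-1)^o$ for the next output $o$. After $N$ steps, $f$ has mean $0$, just like the test that always returns $0$. But two copies of $f$ run after a fork have expected product $1/4$, so the two tests are apart.

The learner reaches states as follows.

**Definition 2.4.** Let $\rho_\sigma$ be the distribution of the state after running $\sigma$ for $j$ steps, where $j$ is uniform in $\{0,\dots,m-1\}$. Let $\pi_\sigma$ be the distribution after $g$ further uniformly random inputs, where $g\ge0$ has probability $2^{-g-1}$.

**Lemma 2.5.** *We have $\rho_\sigma\le2\pi_\sigma$. If $\pi$ is a finite sum of distributions $\pi_\sigma$, then each $T_a$ is an operator on $L^2(\pi)$ of norm at most $\sqrt{2k}$.*

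## 3 Learning Algorithm

**Definition 3.1.** The teacher holds a probabilistic Mealy machine $\mathcal M$ and answers two kinds of queries.

- **ForkQuery.** The machine starts afresh and the learner interacts with it. At most once, the learner may have the current state duplicated. It then interacts with both copies, which use independent randomness. Both copies are discarded when the query ends.
- **EquivQuery$(\mathcal H)$.** The teacher replies *yes* if $d_\sigma(\mathcal M,\mathcal H)\le\varepsilon$ for all strategies $\sigma$. Otherwise it supplies a strategy with $d_\sigma(\mathcal M,\mathcal H)>\varepsilon$.

For a deterministic machine, a fork query amounts to two ordinary output queries.

The learner is given an integer $r\ge1$, intended as a bound on the rank. It sets

$$
B=17r(1+|A|)^2,\qquad K=\left\lceil\frac{4m|O|}{\varepsilon}\right\rceil,\qquad Z=B^3\left\lceil\frac{144m^2K}{\varepsilon}\right\rceil^2,\qquad \lambda=Z^{-7}.
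$$

It maintains three lists:

1. the *basis* $S$, a list of tests that initially contains only $\mathbf 1$;
2. the *frontier* $F$, consisting of the tests $af$ with $a\in A$ and $f\in S$;
3. a list $\mathit{Acc}$ of *access strategies*, initially empty.

Both $S$ and $\mathit{Acc}$ will have at most $17r$ entries. Put $\pi=\sum_{\sigma\in\mathit{Acc}}\pi_\sigma$, a measure of mass at most $B$. Inner products of functions refer to $\pi$ unless stated otherwise.

We treat $S$ and $F$ as disjoint index sets and put $D=|S|+|F|\le B$. A vector $y\in\mathbb R^D$ is a formal combination of tests, with $[\![y]\!]=\sum_fy_f[\![f]\!]$. We view $c\in\mathbb R^S$ as a vector in $\mathbb R^D$ that vanishes on $F$. The vector $ac$ has entry $c_f$ at index $af$ and vanishes elsewhere. Hence $[\![ac]\!]=T_a[\![c]\!]$ and $\|ac\|_2=\|c\|_2$.

Let $G$ and $G_\sigma$ be the Gram matrices of the functions $[\![f]\!]$, $f\in S\cup F$, with respect to $\pi$ and $\pi_\sigma$. Let $G_S$ be the restriction of $G$ to $S$.

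By (1), the learner can *measure* the Gram matrix $G'$ of any list of at most $B$ tests. It estimates every entry within $\lambda/B$, symmetrically, and adds $2\lambda\,\mathrm{Id}$. The result $\hat G'$ satisfies

$$
G'+\lambda\,\mathrm{Id}\ \preceq\ \hat G'\ \preceq\ G'+3\lambda\,\mathrm{Id}. \tag{2}
$$

From unforked runs it also estimates the numbers $\mu([\![f]\!])$, $f\in S$, within $\lambda/B$. This gives a vector $\hat\mu\in\mathbb R^S$ with

$$
|\hat\mu^\top c-\mu([\![c]\!])|\le\sqrt\lambda\,\|c\|_2\qquad\text{for all }c\in\mathbb R^S. \tag{3}
$$

**Assumption 3.2.** Until Section 3.5, we assume that all estimates have this accuracy.

In $L^\#$, a state enters the basis when it is apart from all basis states. Here a test enters when it is apart from all combinations of basis tests with moderate coefficients.

**Definition 3.3.** For a test $f$, let

$$
\mathrm{gap}(f)=\min_{c\in\mathbb R^S}\Big(\|[\![f]\!]-[\![c]\!]\|_\pi^2+\lambda\big(1+\|c\|_2^2\big)\Big).
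$$

The learner measures the Gram matrix of $S$ together with $f$, and minimizes the resulting quadratic form over the vectors $(-c,1)$. It declares $f$ *isolated* if the minimum exceeds $3Z\lambda$.

By (2), the computed minimum lies between $\mathrm{gap}(f)$ and $3\,\mathrm{gap}(f)$. Therefore

$$
f\text{ isolated}\ \Rightarrow\ \mathrm{gap}(f)>Z\lambda,\qquad f\text{ not isolated}\ \Rightarrow\ \mathrm{gap}(f)\le3Z\lambda. \tag{4}
$$

### 3.1 Hypothesis construction

To predict the probability of a trace, the hypothesis tries to express the rescaled function of each suffix as a combination of basis tests. It chooses all these combinations together.

**Definition 3.4.** Given a measurement $\hat G$ of $G$ and the vector $\hat\mu$, the *hypothesis* $\mathcal H$ is defined by recursion on the length of traces.

Let $x=a_1\cdots a_t$ with $1\le t\le m$ and $a_j=i_j/o_j$. For $1\le j<t$, let $p_j=\mathcal H(o_j\mid x_{\le j-1},i_j)$, and put $p_t=1$. Let $c_t=\mathbf 1$, the unit vector of the trivial test. Choose $c_0,\dots,c_{t-1}\in\mathbb R^S$ to minimize

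$$
\sum_{j=0}^{t-1}y_j^\top\hat G\,y_j,\qquad\text{where}\quad y_j=c_j-\frac{a_{j+1}c_{j+1}}{p_{j+1}}. \tag{5}
$$

Let $J(x)$ be the minimum, and put $\mathrm{est}(x)=\hat\mu^\top c_0$. We call $x$ a *conflict* if $J(x)>Z^{-2}$.

To define $\mathcal H(\cdot\mid x,i)$ for $0\le|x|<m$, put $v_o=\max\{0,\mathrm{est}(x\,i/o)\}$. Let $\bar v=v/\|v\|_1$, or the uniform distribution if $v=0$. Take $\mathcal H(o\mid x,i)$ proportional to $1+\lfloor K\bar v_o\rfloor$.

The minimizer of (5) is unique, because $\hat G$ is positive definite and $c_j$ is the $S$-part of $y_j$. The weights in the last step sum to at most $K+|O|\le2K$, and the weight of $o$ is at least $K\bar v_o$. Writing $\mathrm{TV}$ for total variation distance, we obtain

$$
\mathcal H(o\mid x,i)\ge\frac1{2K},\qquad \mathrm{TV}\big(\mathcal H(\cdot\mid x,i),\bar v\big)\le\frac{|O|}{K+|O|}\le\frac{\varepsilon}{4m}. \tag{6}
$$

Evaluating $\mathcal H$ uses only $\hat G$ and $\hat\mu$. In particular, it runs no test.

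### 3.2 Main loop of the algorithm

From a hypothesis and a strategy, the learner derives at most $B$ tests, called *candidates* (Section 3.4). Algorithm 1 uses them in two rules. Rule (R1) adds a missing test. Rule (R2) adds a strategy that reaches states on which the tests have not been measured well enough.

**Algorithm 1.** $L^Y$

```
S ← (1);  Acc ← ()
repeat 16r times
    take fresh estimates and build the hypothesis H
    if EquivQuery(H) = yes then return H
    σ ← the counterexample
    if some candidate f of (H, σ) is isolated
        then append one such f to S              ▷ Rule (R1)
        else append σ to Acc                     ▷ Rule (R2)
report that the rank exceeds r
```

We measure progress by the *volume*

$$
\Psi=\det(\mathrm{Id}+G_S/\lambda)\cdot\det(\mathrm{Id}+G/\lambda)\ \ge\ 1.
$$

**Theorem 3.5.** *Each application of (R1) or (R2) multiplies $\Psi$ by more than $Z$.*

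**Theorem 3.6.** *If $\mathcal M$ has rank at most $r$, then $\Psi\le Z^{16r}$ throughout. The same holds if there is a space of functions of dimension at most $r$ that approximates $[\![f]\!]$ within $Z^{-4}$, uniformly on $Q$, for every test $f$ of at most $m+1$ steps.*

Under either condition, the teacher must accept one of the $16r$ hypotheses. Theorem 3.5 rests on the lemmas of the next two subsections, which hold for machines of any rank.

### 3.3 Consistency checking

Define the *conflict weight* of a strategy by

$$
\chi(\sigma)=\sum_{x\text{ a conflict}}\sigma(x)\,\mathcal H(x^-).
$$

It depends only on $\sigma$ and $\mathcal H$. Call $\sigma$ *covered* if $G_\sigma\preceq Z\hat G$. Every access strategy is covered.

**Lemma 3.7.** *If $\sigma$ is covered, then $d_\sigma(\mathcal M,\mathcal H)\le\chi(\sigma)+\varepsilon/2$.*

The reason is that the residuals $y_j$ affect a prediction only through the operators $T_a$ of the true machine. These are substochastic, so the errors at different positions add up without being amplified.

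### 3.4 Counterexample processing

A conflict indicates that the basis cannot express the function of some suffix. The suffix itself is useless as a test, since it may have exponentially small probability. We use the residuals instead.

Let $R$ be the Cholesky factor with $R^\top R=\hat G$. For a conflict $x=a_1\cdots a_t$ and $0\le j<t$, define a vector $b(x,j)$ from the minimizer of (5). It has $1+|A|$ blocks of length $D$, indexed by $\{0\}\cup A$:

$$
\text{block }0\text{ is }\ \frac{Ry_j}{\sqrt{J(x)}},\qquad\text{block }a_j\text{ is }\ \frac{Ry_{j-1}}{2Kp_j\sqrt{J(x)}}\quad(\text{if }j\ge1).
$$

All other blocks are zero. There are at most $B$ coordinates. By (5) and (6), they lie in $[-1,1]$.

**Definition 3.8.** For each coordinate $e$, the *candidate* $f_e$ of $(\mathcal H,\sigma)$ is the following test.

1. Draw $j\in\{0,\dots,m-1\}$ and $t\in\{1,\dots,m\}$ uniformly and independently. Return $0$ if $j\ge t$.
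2. Start $\sigma$ and answer its first $j$ inputs by sampling from $\mathcal H$, without using the machine.
3. Let the machine answer the next $t-j$ inputs of $\sigma$. Let $x$ be the whole trace of length $t$.
4. Return $b_e(x,j)$ if $x$ is a conflict, and $0$ otherwise.

**Lemma 3.9.** *If no candidate of $(\mathcal H,\sigma)$ is isolated, then $\chi(\sigma)\le\varepsilon/4$.*

The proof forms, from consecutive residuals, functions that are almost orthogonal to the basis. On every conflict, these functions have a definite total correlation with the true suffix functions. Step 3 makes the machine weight each residual by exactly the unknown suffix function. Hence the candidates cannot all be close to the span of the basis.

### 3.5 Complexity

We now drop Assumption 3.2.

**Theorem 3.10.** *Let $\mathcal M$ have rank at most $r$, and let $\eta\in(0,1)$. With probability at least $1-\eta$, $L^Y$ returns a predictor $\mathcal H$ with $d_\sigma(\mathcal M,\mathcal H)\le\varepsilon$ for all strategies $\sigma$. It asks at most $16r$ equivalence queries. Its number of fork queries and its expected running time are polynomial in $r$, $k$, $|O|$, $m$, $1/\varepsilon$ and $\log(1/\eta)$.*

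*The predictor is described by $O((rk|O|)^2)$ numbers of $O(\log Z)$ bits each. Its conditional probabilities can be computed in time polynomial in $r$, $k$, $|O|$, $m$ and $\log(1/\varepsilon)$.*

## 4 Learning without Equivalence Queries

In applications, equivalence queries are replaced by testing under a chosen strategy $\sigma$. For deterministic machines, comparing outputs on random runs is enough. For probabilistic machines, the comparison is itself a problem, as the noisy parity $\mathcal M_s$ illustrates.

$L^Y$ needs no separate comparison. Let $L^Y_\sigma$ be the variant that keeps $\mathit{Acc}=(\sigma)$ and never calls EquivQuery. In each of at most $16r$ rounds, it builds $\mathcal H$ and examines the candidates of $(\mathcal H,\sigma)$. If one is isolated, it applies (R1). Otherwise it returns $\mathcal H$.

**Theorem 4.1.** *Let $\mathcal M$ be any probabilistic Mealy machine and $\sigma$ any strategy. Then $L^Y_\sigma$ obeys the bounds of Theorem 3.10 on fork queries, time and hypothesis size. With probability at least $1-\eta$, both of the following hold.*

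1. *If it returns $\mathcal H$, then $d_\sigma(\mathcal M,\mathcal H)\le\varepsilon$.*
2. *If $\mathcal M$ has rank at most $r$, then it returns a hypothesis.*

By the first item, the rank need not be known: one can try $r=1,2,4,\dots$ with failure probabilities $\eta/2,\eta/4,\dots$. The same applies to Theorem 3.10.

Following [8, 12], a distribution $P$ on $O^m$ has *rank at most $n$* if, for each $t<m$, the matrix $(P(z\mid h))$ has rank at most $n$. Here $h$ ranges over the length-$t$ prefixes of positive probability, and $z$ over $O^{m-t}$. A *forked sample* of $P$ is a triple $(t,X,X')$. The position $t$ is uniform in $\{0,\dots,m-1\}$, the word $X$ is drawn from $P$, and $X'$ is drawn from $P$ conditioned on the prefix $X_{\le t}$.

**Corollary 4.2.** *Let $P$ have rank at most $n$. From independent forked samples one can compute, with probability at least $1-\eta$, a distribution within total variation distance $\varepsilon$ of $P$ that can be evaluated and sampled efficiently. The expected time is polynomial in $n$, $|O|$, $m$, $1/\varepsilon$ and $\log(1/\eta)$.*

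*The same holds if $P$ is generated by a hidden Markov model with $n$ states and $X'$ is instead continued from the hidden state after $t$ symbols.*

The fork cannot be dropped. The next statement is the reduction of [9, 13], together with the observation that our equivalence queries do not help against it.

**Proposition 4.3.** *Suppose a polynomial-time learner with efficiently computable hypotheses achieves the accuracy guarantee of Theorem 3.10 without forking, using any polynomial number of equivalence queries. Then parity with noise rate $1/4$ can be learned in polynomial time from uniform examples.*

## 5 Conclusions and Future Work

We asked how much branching an observation tree needs when the system is probabilistic. If parity with noise is hard, the answer is exactly one fork per run. One fork does not suffice to identify a state, but it measures the apartness of tests. The failures of a hypothesis then supply the tests that it lacks, so learning and checking become a single procedure.

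Two limitations remain. The degree of our polynomial is far too large for practice, and we have not implemented $L^Y$. The parameters were chosen for short proofs and a linear number of equivalence queries. Also, our hypotheses support simulation and prediction, but cannot be passed directly to a finite-state model checker. We do not know whether one fork suffices to find a small probabilistic Mealy machine in polynomial time.

## A Omitted Proofs

### Proof of Lemma 2.5

Let $W$ be the transition matrix on $Q$ for a uniformly random input. Then $\pi_\sigma=\sum_{g\ge0}2^{-g-1}\rho_\sigma W^g$. This gives $\rho_\sigma\le2\pi_\sigma$ and $\pi_\sigma W\le2\pi_\sigma$, and hence $\pi W\le2\pi$. By Cauchy–Schwarz, $(T_au)^2\le T_a(u^2)\le k\,W(u^2)$ pointwise. Summing against $\pi$ yields $\|T_au\|_\pi^2\le2k\|u\|_\pi^2$. ∎

### Proof of Theorem 3.5

Neither determinant ever decreases. Adding a test adds rows and columns, and each corresponding Schur complement is at least $1$. Adding a strategy adds a positive semidefinite matrix.

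Suppose (R1) adds $f$. By the Schur complement formula, the first determinant is multiplied by $\mathrm{gap}(f)/\lambda$. This exceeds $Z$ by (4).

Suppose (R2) adds $\sigma$. No candidate is isolated, so $\chi(\sigma)\le\varepsilon/4$ by Lemma 3.9. Since $d_\sigma(\mathcal M,\mathcal H)>\varepsilon$, Lemma 3.7 shows that $\sigma$ is not covered. Put $C=G+\lambda\,\mathrm{Id}$. As $C\preceq\hat G$, some $y$ satisfies $y^\top G_\sigma y>Z\,y^\top Cy$. So the positive semidefinite matrix $C^{-1/2}G_\sigma C^{-1/2}$ has an eigenvalue above $Z$. The second determinant is multiplied by

$$
\det(\mathrm{Id}+C^{-1/2}G_\sigma C^{-1/2})>Z.\qquad∎
$$

### Proof of Theorem 3.6

The first condition implies the second, so assume the second. Candidates take at most $m$ steps, so all tests in $S\cup F$ take at most $m+1$.

There are at most $B$ such tests, and $\pi$ has mass at most $B$. Hence every eigenvalue of $G$ is at most $\operatorname{tr}G\le B^2$. Moreover, the map $y\mapsto[\![y]\!]$ into $L^2(\pi)$ is within squared Frobenius distance $B^2Z^{-8}$ of a map of rank at most $r$. By the Eckart–Young theorem, the eigenvalues of $G$ other than the $r$ largest sum to at most $B^2Z^{-8}$. Therefore

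$$
\det(\mathrm{Id}+G/\lambda)\le(1+B^2Z^7)^r\exp(B^2/Z)\le(Z^8/3)^r\cdot3\le Z^{8r}.
$$

The same bound holds for $G_S$. ∎

### Proof of Lemma 3.7

*Reduction to single predictions.* Run $\sigma$ against $\mathcal M$ and against $\mathcal H$. While the traces agree, use the same next input and couple the next outputs optimally. The probability that both runs produce $x$ and then receive $i$ is at most $\sigma(x,i)\min\{\mathcal M(x),\mathcal H(x)\}$. Hence

$$
d_\sigma(\mathcal M,\mathcal H)\le\sum_{|x|<m,\ i}\sigma(x,i)\min\{\mathcal M(x),\mathcal H(x)\}\ \mathrm{TV}\big(\mathcal M(\cdot\mid x,i),\mathcal H(\cdot\mid x,i)\big),
$$

where terms with $\mathcal M(x)=0$ are omitted. By (6), replacing $\mathcal H(\cdot\mid x,i)$ with $\bar v$ changes the sum by at most $\varepsilon/4$. The pairs $(x,i)$ for which some $x\,i/o$ is a conflict contribute at most $\chi(\sigma)$.

For nonzero nonnegative vectors $u,u'$, the triangle inequality gives

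$$
\|u\|_1\,\mathrm{TV}\big(u/\|u\|_1,\ u'/\|u'\|_1\big)\le\|u-u'\|_1.
$$

If $u'=0$, the same bound holds with any distribution as the second argument. Apply this to the remaining pairs, with $u_o=\mathcal M(x\,i/o)$ and $u'=\mathcal H(x)v$. Truncating an estimate at $0$ only brings it closer to a nonnegative number. So

$$
d_\sigma(\mathcal M,\mathcal H)\le\frac\varepsilon4+\chi(\sigma)+\sum_{\substack{1\le|x|\le m\\x\text{ not a conflict}}}\sigma(x)\,\big|\mathcal M(x)-\mathcal H(x^-)\,\mathrm{est}(x)\big|. \tag{7}
$$

*One trace.* Let $x$ have length $t$ and not be a conflict. By the definition of $y_j$, the following sum telescopes:

$$
\sum_{j=0}^{t-1}\frac{\mu(T_{x_{\le j}}[\![y_j]\!])}{p_1\cdots p_j}=\mu([\![c_0]\!])-\frac{\mathcal M(x)}{\mathcal H(x^-)}.
$$

Let $\phi(q)=([\![f]\!](q))_{f\in S\cup F}$ and $\Gamma(q)=(\phi(q)^\top\hat G^{-1}\phi(q))^{1/2}$. Since $y_j^\top\hat Gy_j\le Z^{-2}$, Cauchy–Schwarz gives $|[\![y_j]\!]|\le\Gamma/Z$ pointwise. Also $\lambda\|c_0\|_2^2\le\lambda\|y_0\|_2^2\le Z^{-2}$, so (3) gives $|\mathrm{est}(x)-\mu([\![c_0]\!])|\le1/Z$. The operators $T_a$ preserve pointwise inequalities. Thus

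$$
\big|\mathcal M(x)-\mathcal H(x^-)\,\mathrm{est}(x)\big|\le\frac{\mathcal H(x^-)}Z\left(1+\sum_{j<t}\frac{\mu(T_{x_{\le j}}\Gamma)}{\mathcal H(x_{\le j})}\right). \tag{8}
$$

*Summation.* Let $h$ have length $j<t$. Over all traces $x$ of length $t$ that extend $h$, the numbers $\sigma(x)\mathcal H(x^-)/\mathcal H(h)$ sum to $|O|\,\sigma(h)$. Furthermore, $\sum_{|h|=j}\sigma(h)\,\mu(T_h\Gamma)$ is the expectation of $\Gamma$ after $j$ steps of $\sigma$ against $\mathcal M$. By (8), the last sum in (7) is therefore at most

$$
\frac{m|O|}{Z}\big(1+m\,\mathbb E_{\rho_\sigma}\Gamma\big).
$$

By Lemma 2.5, and because $\sigma$ is covered,

$$
(\mathbb E_{\rho_\sigma}\Gamma)^2\le2\,\mathbb E_{\pi_\sigma}\Gamma^2=2\operatorname{tr}(\hat G^{-1}G_\sigma)\le2BZ.
$$

So that sum is at most $3m^2|O|\sqrt{B/Z}\le\varepsilon/4$. ∎

### Proof of Lemma 3.9

We work in $L^2(\pi)$. By Lemma 2.5, the adjoints $T_a^*$ exist and have norm at most $\sqrt{2k}$. Put $\Delta=\hat G-G$. Then $0\preceq\Delta\preceq3\lambda\,\mathrm{Id}$ and $\Delta\preceq\hat G$, so

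$$
\|\Delta y\|_2^2\le3\lambda\,y^\top\hat Gy\qquad\text{for all }y. \tag{9}
$$

In Steps 1 and 2, fix a conflict $x=a_1\cdots a_t$ and the minimizer of (5), and write $J=J(x)$. For $0\le j<t$, define

$$
w_j=\frac1{\sqrt J}\left([\![y_j]\!]-\frac{T_{a_j}^*[\![y_{j-1}]\!]}{p_j}\right),\qquad \ell_j=\frac{[\![x_{>j}]\!]}{p_{j+1}\cdots p_t}.
$$

Here and below, terms containing $y_{-1}$ are omitted.

*Step 1: $w_j$ is almost orthogonal to the basis.* Optimality of $c_j$ in (5) means that

$$
c^\top\hat Gy_j-\frac{(a_jc)^\top\hat Gy_{j-1}}{p_j}=0\qquad\text{for all }c\in\mathbb R^S. \tag{10}
$$

With $G$ in place of $\hat G$, the left side equals $\sqrt J\,\langle[\![c]\!],w_j\rangle$. By (9), each $\|\Delta y_j\|_2$ is at most $\sqrt{3\lambda J}$. By (6), $1/p_j\le2K$. Hence

$$
|\langle[\![c]\!],w_j\rangle|\le(1+2K)\sqrt{3\lambda}\,\|c\|_2\le6K\sqrt\lambda\,\|c\|_2. \tag{11}
$$

*Step 2: the $w_j$ correlate with the true suffix functions.* In $J=\sum_jy_j^\top\hat Gy_j$, expand the left factor $y_j$ and collect the terms containing each $c_j$. For $j<t$ they cancel by (10). What remains is

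$$
J=-(a_t\mathbf 1)^\top\hat Gy_{t-1}.
$$

Since $\ell_{j-1}=T_{a_j}\ell_j/p_j$, we have

$$
\sqrt J\,\langle w_j,\ell_j\rangle=\langle[\![y_j]\!],\ell_j\rangle-\langle[\![y_{j-1}]\!],\ell_{j-1}\rangle.
$$

Sum over $j$, and use $\ell_{t-1}=[\![a_t\mathbf 1]\!]$ together with (9):

$$
\sum_{j<t}\langle w_j,\ell_j\rangle=\frac{(a_t\mathbf 1)^\top Gy_{t-1}}{\sqrt J}\le-\sqrt J+\sqrt{3\lambda}\le-\frac1{2Z}. \tag{12}
$$

The last inequality holds because $x$ is a conflict and $\lambda=Z^{-7}$.

*Step 3: passing to the candidates.* Let $z_1,\dots,z_D$ be the columns of $R^{-1}$. Then $\|[\![z_l]\!]\|_\pi^2\le z_l^\top\hat Gz_l=1$. For coordinate $e$ at position $l$ of a block, define

$$
g_e=[\![z_l]\!]\quad\text{in block }0,\qquad g_e=-2K\,T_a^*[\![z_l]\!]\quad\text{in block }a\in A.
$$

These functions do not depend on $x$ or $j$. They satisfy $\|g_e\|_\pi\le3K\sqrt k$, and by the definition of $b$,

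$$
\sum_eb_e(x,j)\,g_e=w_j(x), \tag{13}
$$

where we now display the dependence on $x$.

Started in state $q$, a candidate selects position $j<|x|$ and produces $x$ with probability $m^{-2}\sigma(x)\mathcal H(x_{\le j})[\![x_{>j}]\!](q)$. Since $\mathcal H(x_{\le j})[\![x_{>j}]\!]=\mathcal H(x^-)\ell_j(x)$, we get

$$
[\![f_e]\!]=\frac1{m^2}\sum_{x\text{ a conflict}}\sigma(x)\mathcal H(x^-)\sum_{j<|x|}b_e(x,j)\,\ell_j(x).
$$

Combining this with (13) and (12) yields

$$
\Theta:=\sum_e\langle g_e,[\![f_e]\!]\rangle\le-\frac{\chi(\sigma)}{2m^2Z}. \tag{14}
$$

*Step 4: $|\Theta|$ is small.* Let $U\colon\mathbb R^S\to L^2(\pi)$ be the map $c\mapsto[\![c]\!]$. Let $V$ be the orthonormal set of its left singular vectors with singular value at least $Z^{-2}$, and let $\Pi$ be the orthogonal projection onto their span. Then $|V|\le B$, each $v\in V$ equals $[\![c]\!]$ for some $c$ with $\|c\|_2\le Z^2$, and $\|(\mathrm{Id}-\Pi)U\|\le Z^{-2}$. Split

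$$
\Theta=\sum_{v\in V}\Big\langle v,\ \sum_e\langle v,g_e\rangle[\![f_e]\!]\Big\rangle+\sum_e\big\langle g_e,\ (\mathrm{Id}-\Pi)[\![f_e]\!]\big\rangle.
$$

Consider the first sum. By (13), the value of $\sum_e\langle v,g_e\rangle[\![f_e]\!]$ at any state is the expectation of a quantity that is either $0$ or $\langle v,w_j(x)\rangle$. By (11), its absolute value is at most $6K\sqrt\lambda\,Z^2=6KZ^{-3/2}$. As $\pi$ has mass at most $B$, the first sum is at most $6KB^{3/2}Z^{-3/2}$ in absolute value.

Consider the second sum. Since $f_e$ is not isolated, (4) provides $c$ with $\|c\|_2^2\le3Z$ and $\|[\![f_e]\!]-[\![c]\!]\|_\pi^2\le3Z\lambda$. Hence

$$
\|(\mathrm{Id}-\Pi)[\![f_e]\!]\|_\pi\le Z^{-2}\sqrt{3Z}+\sqrt{3Z\lambda}\le4Z^{-3/2}.
$$

There are at most $B$ candidates and $k\le B$. So the second sum is at most $12KB^{3/2}Z^{-3/2}$ in absolute value.

Together with (14), this gives

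$$
\chi(\sigma)\le2m^2Z\cdot18KB^{3/2}Z^{-3/2}=36m^2KB^{3/2}Z^{-1/2}\le\varepsilon/4.\qquad∎
$$

### Proof of Theorem 3.10

*Correctness.* Suppose all estimates are accurate. If all $16r$ hypotheses were rejected, Theorem 3.5 would give $\Psi>Z^{16r}$. At that point $S$ and $\mathit{Acc}$ still have at most $16r+1\le17r$ entries, so this contradicts Theorem 3.6.

*Queries.* Each round measures at most $B+1$ matrices of side at most $B$, and one vector. So $O(B^4)$ numbers are estimated in total.

For a matrix entry, choose $\sigma\in\mathit{Acc}$ uniformly, reach a state from $\pi_\sigma$, fork, and run the two tests. Multiply the product of their values by $|\mathit{Acc}|$. By (1), this is an unbiased estimate with values in $[-B,B]$. If $\mathit{Acc}$ is empty, the entry is $0$.

Use fresh queries for each number. By Hoeffding's inequality and a union bound, $O(B^4\lambda^{-2}\log(B/\eta))$ queries per number make all errors at most $\lambda/(2B)$, with probability at least $1-\eta$. The total is $O(Z^{17}\log(2/\eta))$ queries, each with at most $3m+2$ inputs in expectation.

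*Time.* We spend the remaining error $\lambda/(2B)$ on numerical approximation of test values and on rounding the estimates to $O(\log Z)$ bits. If a measured matrix is not positive definite, an estimate has failed and the learner stops.

The numbers $p_j$ are fractions with denominators at most $2K$. Thus (5) is a rational least-squares problem with at most $17rm$ unknowns. It can be solved exactly in polynomial time, and conflicts can be decided exactly. Evaluating $\mathcal H$ along a trace requires at most $m|O|$ such problems.

A candidate stores a strategy, a coordinate, and the data $\hat G,\hat\mu$ of the round in which it was created. It calls no other test, so running times do not compound over the rounds. Square roots occur only in its returned value, which need only be approximated. Finally, $D=O(rk|O|)$ gives the stated size of the hypothesis. ∎

### Proof of Theorem 4.1

The bounds on resources and on the failure probability are as in the previous proof. Suppose all estimates are accurate. Since $\mathit{Acc}=(\sigma)$, we have $G_\sigma=G\preceq\hat G$, so $\sigma$ is covered.

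If $\mathcal H$ is returned, then no candidate is isolated. Lemmas 3.9 and 3.7 give $d_\sigma(\mathcal M,\mathcal H)\le3\varepsilon/4$. If nothing is returned, then (R1) was applied $16r$ times. By the case (R1) of Theorem 3.5 and by Theorem 3.6, the rank exceeds $r$. ∎

### Proof of Corollary 4.2

Take a machine with one input. Its states are the prefixes of positive probability and length below $m$, together with a final state that is entered after $m$ steps. A prefix emits its next symbol according to $P$, and the final state repeats a fixed symbol forever.

On prefixes of length $t$, each function $[\![x]\!]$ is a linear combination of the functions $h\mapsto P(z\mid h)$. So the machine has rank at most $nm+1$. For a hidden Markov model, use pairs of a time and a hidden state instead of prefixes, which gives $nm+1$ states.

Run $L^Y_\sigma$ for the only strategy. A query that forks at time $t<m$ is answered with a fresh forked sample that has this value of $t$. Finding one takes $m$ draws in expectation. A later fork needs no sample, because both copies are in the final state. An unforked run is answered with the word $X$ of a fresh sample. Theorem 4.1 now applies. ∎

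### Proof of Proposition 4.3

Use $\mathcal M_s$ from Section 2, with $m=N+1$ and $\varepsilon=1/100$. Each unforked run can be simulated with one noisy parity example. Answer every equivalence query with the only strategy, and stop the learner at its time bound. These answers are valid until the first $\varepsilon$-close hypothesis is proposed. Hence, with constant probability, one of the polynomially many hypotheses proposed or returned is $\varepsilon$-close.

For such a hypothesis, let $h(u)$ be its most likely last bit after $u$. Suppose $h(u)\ne s\cdot u$ for a fraction $\beta$ of all $u$. Consider the event that $h(u)\ne s\cdot u$ and the last bit equals $s\cdot u$. It has probability $3\beta/4$ under $\mathcal M_s$, and at most $(\beta+\varepsilon)/2$ under the hypothesis. So $\beta\le6\varepsilon$.

Let $e_j$ be the $j$-th unit vector. For uniform $u$, the bit $h(u)\oplus h(u\oplus e_j)$ equals $s_j$ with probability at least $0.88$. Majority votes therefore recover $s$. Carry this out for every hypothesis, and use fresh examples to select the correct guess. ∎
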